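\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\title{Chi-square approximation of Pearson's statistic:\\ exact Wasserstein rates and minimal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt, Pickett and Reinert bounded the error in the chi-square approximation of Pearson's statistic to order $n^{-1}$ for test functions with five bounded derivatives. We show that one derivative suffices as soon as there are $m\geq5$ cells. If every expected count is at least one, the Wasserstein distance is then of exact order $n^{-1}\{m+m^{-1/2}(\sum_jp_j^{-1}-m^2)\}$, with universal constants. Five cells are needed: the exact order is $n^{-1/2}$ for two cells, $n^{-3/4}$ for three, and $n^{-1}\sqrt{\log n}$ for four cells with rational probabilities. In these cases we also determine the H\"older smoothness that restores the rate $n^{-1}$.
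\end{abstract}

\section{Introduction}

Suppose that $n$ independent trials are classified into $m\geq2$ cells with probabilities $p_1,\ldots,p_m>0$, giving counts $U_1,\ldots,U_m$. Pearson's goodness-of-fit test refers the statistic
\[
W=\sum_{j=1}^m\frac{(U_j-np_j)^2}{np_j}
\]
to the $\chi^2_{(m-1)}$ distribution. As this distribution is only a limit, one would like to know how far it is from the law of $W$ for given $n$, $m$ and $p_1,\ldots,p_m$.

Let $\chi^2_{(k)}h$ be the mean of $h$ under the $\chi^2_{(k)}$ distribution, let $\|\cdot\|$ be the supremum norm, and put
\[
\Err(h)=\E h(W)-\chi^2_{(m-1)}h,\qquad p_*=\min_jp_j,\qquad \Delta=\sum_{j=1}^m\frac1{p_j}-m^2 .
\]
The quantity $\Delta$ is non-negative and vanishes only for equiprobable cells. Using Stein's method and a symmetry argument, Gaunt, Pickett and Reinert \cite[Theorem 4.2]{gpr} proved that, for $np_*\geq1$,
\begin{equation}\label{old}
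|\Err(h)|\leq\frac{C}{mn}\bigg(\sum_{j=1}^m\frac1{\sqrt{p_j}}\bigg)^2\sum_{k=0}^5\|h^{(k)}\|,
\end{equation}
with explicit constants. In connection with a related statistic, which includes $W$ for two equiprobable cells, they asked whether the order $n^{-1}$ can be reached in Wasserstein distance, that is, with only $\|h'\|$ on the right. Gaunt \cite{gaunt} removed $\|h\|$ from \eqref{old} at the cost of a factor $\sqrt m$, but still required five derivatives. For $m=2$, Gaunt and Sutcliffe \cite{gs} obtained the order $(np_*)^{-1}$ with two derivatives and the order $(np_*)^{-1/2}$ with one.

In this paper we answer the question for Pearson's statistic. Set $\|h\|_{(1)}=\|h'\|$ and, for $1<s\leq2$,
\[
\|h\|_{(s)}=\|h'\|+\sup_{x\neq y}\frac{|h'(x)-h'(y)|}{|x-y|^{s-1}} .
\]
Define $D_s=\sup\{|\Err(h)|:\|h\|_{(s)}\leq1\}$, so that $D_1$ is the Wasserstein distance. Our main result (Theorems \ref{upper} and \ref{exact}) is that, for $m\geq5$ and $np_*\geq1$,
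\begin{equation}\label{new}
D_1\asymp\frac1n\bigg(m+\frac{\Delta}{\sqrt m}\bigg),
\end{equation}
where $\asymp$ denotes a two-sided bound, here with universal constants. The upper bound needs no condition on $np_*$, and neither does its companion
\begin{equation}\label{newbl}
|\Err(h)|\leq\frac{C}{mn}\bigg(\sum_{j=1}^m\frac1{p_j}\bigg)\big(\|h\|+\|h'\|\big),\qquad m\geq5 .
\end{equation}
Thus four of the five derivatives in \eqref{old} can be dropped. The coefficient in \eqref{newbl} is never of larger order than that in \eqref{old}, and for equiprobable cells it is smaller by a factor $m$. Unlike \cite{gpr}, we do not compute numerical constants.

For fixed $m$ the full picture is as follows (Theorems \ref{fixed} and \ref{four}).
\[
\begin{array}{c|c|c}
m&\text{order of }D_1&D_s=O((np_*)^{-1})\text{ exactly when}\\ \hline
2&(np_*)^{-1/2}&s=2\\
3&(np_*)^{-3/4}&s\geq3/2\\
4&(np_*)^{-1}\sqrt{\log (2np_*)}\ \text{ in the worst case}&s>1\\
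\geq5&(np_*)^{-1}&s\geq1
\end{array}
\]
For four cells with fixed probabilities, the worst case occurs if and only if all the probabilities are rational.

The proof has two stages. For fixed $m$, the error is a weighted lattice point discrepancy. A Lipschitz test function averages this discrepancy over the radius, so a mean square estimate is enough. For general $m$, we use the fixed-$m$ result to replace a small group of cells by a chi-square variable, and then absorb the other cells one at a time. The leading variance errors of these steps add up to $\Delta/n$, which is why $\Delta$ rather than $\sum_jp_j^{-1}$ appears in \eqref{new}.

Section 2 develops the lattice estimates. Section 3 treats a fixed number of cells, and Section 4 gives the bounds that are uniform in $m$. Several technical lemmas are proved in Section 5.

\section{Lattice sums for the multinomial distribution}

The link between chi-square approximation and lattice points goes back to Esseen \cite{esseen} and, for Pearson's statistic, to Yarnold \cite{yarnold}. The rates in the table correspond to classical mean square estimates: those of Cram\'er \cite{cramer} for the circle and Jarn\'{\i}k \cite{jarnik} for the sphere. See Iosevich, Sawyer and Seeger \cite{iss} for convex bodies. From that literature we borrow the scheme of smoothing, Poisson summation and counting dual vectors of nearly equal length. We need it uniformly over shifted lattices that may be arbitrarily eccentric.

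In Sections 2 and 3, the positive constants $c,C$ depend only on $m$ and $s$, unless stated otherwise. Test functions may be complex valued, which does not change $D_s$. We write
\[
d=m-1,\qquad\lambda_j=np_j,\qquad\lambda=np_*,\qquad e(x)=\mathrm e^{2\pi ix},\qquad \hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx .
\]

Label the cells so that $p_m$ is largest, and let $S_j=(U_j-\lambda_j)/\sqrt{\lambda_j}$. Then $W=|S|^2$, and $S$ lies in the hyperplane $\{x:\sum_j\sqrt{p_j}x_j=0\}$. We identify this hyperplane with $\R^d$ and write $\phi$ for its standard normal density. The values of $S$ lie in a coset $x_0+\Gamma$ of the lattice with basis
\[
v_j=\mathbf e_j/\sqrt{\lambda_j}-\mathbf e_m/\sqrt{\lambda_m},\qquad 1\leq j\leq d.
\]
The Gram matrix is $\operatorname{diag}(\lambda_j^{-1})+\lambda_m^{-1}\mathbf 1\mathbf 1^T$, so $\Gamma$ has covolume $V=(n/\prod_j\lambda_j)^{1/2}$. For $\lambda\geq1/4$ the basis vectors have bounded length, and therefore
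\begin{equation}\label{riemann}
V\sum_{x\in x_0+\Gamma}(1+|x|)^{-d-1}\leq C .
\end{equation}
The dual lattice $\Gamma^*$ consists of the vectors with coordinates $\xi_j=\sqrt{\lambda_j}(k_j-\sum_ip_ik_i)$, where $k\in\Z^m$ and $k_m=0$. For such a vector,
\begin{equation}\label{dual}
|\xi|^2=nQ_p(k),\qquad Q_p(k)=\sum_{i<j}p_ip_j(k_i-k_j)^2 .
\end{equation}

Our first ingredient is the classical local expansion of the multinomial distribution (see \cite{sf}). The following uniform version is proved in Section 5.

\begin{lemma}\label{llt}
Let $P(x)=\sum_{j=1}^m(x_j^3-3x_j)/(6\sqrt{\lambda_j})$. For $\lambda\geq1/4$,
\[
\sum_{x\in x_0+\Gamma}(1+|x|)^{10}\big|\PP(S=x)-V\phi(x)(1+P(x))\big|\leq C/\lambda .
\]
\end{lemma}

The second ingredient is due to Eskin, Margulis and Mozes \cite[Theorems 2.3 and 2.1]{emm}. For a real quadratic form $F$ of signature $(d,d)$, let $N_F(\epsilon,T)$ be the number of $z\in\Z^{2d}$ with $|z|<T$ and $|F(z)|<\epsilon$.
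\begin{itemize}
\item[(E1)] Fix $\epsilon>0$ and a compact set of such forms. Uniformly over this set and over $T>2$, we have $N_F(\epsilon,T)=O(T^{2d-2})$ if $d\geq3$, and $N_F(\epsilon,T)=O(T^2\log T)$ if $d=2$.
\item[(E2)] If $d\geq3$ and $F$ is not proportional to a rational form, then $N_F(\epsilon,T)\sim c_F\,\epsilon\, T^{2d-2}$ as $T\to\infty$, for each $\epsilon>0$.
\end{itemize}
In \cite{emm} the forms in (E1) are scaled to have discriminant $\pm1$; this only changes $\epsilon$ by a bounded factor.

Let $\NN(R)$ be the number of pairs $\xi,\xi'\in\Gamma^*$ whose lengths lie in $[R,2R)$ and differ by at most one. We count them through an indefinite form, as is done for eigenvalue spacings of flat tori \cite{sarnak}.

\begin{lemma}\label{pairs}
Every non-zero $\xi\in\Gamma^*$ satisfies $|\xi|^2\geq\lambda/(4m)$. If $1\leq R\leq\lambda$ and $K=R/\sqrt\lambda$, then
\[
\NN(R)\leq C\begin{cases}K,&d=1,\\ K^2\log(2+K),&d=2,\\ K^{2d-2},&d\geq3.\end{cases}
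\]
\end{lemma}

\begin{proof}
Let $r_j=\lceil\sqrt{\lambda_j/\lambda}\rceil$ and let $\Gamma_1\subset\Gamma$ be generated by the $r_jv_j$. Since $1/\lambda\leq r_j^2/\lambda_j\leq4/\lambda$ and $\lambda_j\leq\lambda_m$, the Gram matrix of these vectors has its eigenvalues in $[1/\lambda,4m/\lambda]$. Now $\Gamma^*\subset\Gamma_1^*$. In the dual basis of $\Gamma_1^*$ we have $|\xi|^2=\lambda Q(k)$, $k\in\Z^d$, for a form $Q$ with eigenvalues in $[1/(4m),1]$. This proves the first claim, and shows that $\NN(R)=0$ unless $K\geq c$.

A pair counted by $\NN(R)$ has $|k|,|k'|\leq CK$ and $|Q(k)-Q(k')|<4R/\lambda\leq4$. For $d=1$, each $k$ has boundedly many partners $k'$. For $d\geq2$, apply (E1) to $Q(k)-Q(k')$.
\end{proof}

To allow test functions of polynomial growth, put $[h]_s=\sup_{r>0}(1+r)^{-3}\big\|h|_{[0,r]}\big\|_{(s)}$. Clearly $[h]_s\leq\|h\|_{(s)}$.

\begin{theorem}\label{tool}
Let $\lambda\geq4m$, $1\leq s\leq2$, $h(0)=0$ and $[h]_s<\infty$. Then
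\begin{equation}\label{toolbound}
|\Err(h)|\leq\frac C\lambda\sup_{w\geq0}\frac{|h(w)|}{(1+w)^4}+\frac{C[h]_s}{\lambda^s}+C\sum_RR^{-(d-1)/2}\NN(R)^{1/2}\beta_R,
\end{equation}
where $R$ runs over the powers of two in $[1,\lambda]$, and the numbers $\beta_R\geq0$ satisfy
\begin{equation}\label{beta}
\beta_R\leq CR^{-s}[h]_s,\qquad\sum_RR^2\beta_R^2\leq C\chi^2_{(d)}\big(|h|^2+|h'|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $g(x)=h(|x|^2)\phi(x)$, let $g_\alpha(x)=x^\alpha g(x)$ for multi-indices $|\alpha|\leq4$, and define
\[
\beta_R^2=\sum_{|\alpha|\leq4}\int_{R\leq|\xi|\leq2R}|\hat g_\alpha(\xi)|^2\,d\xi .
\]
The Gaussian factor in $g$ gives, for all $x$ and $y$,
\begin{equation}\label{second}
|g_\alpha(x+y)+g_\alpha(x-y)-2g_\alpha(x)|\leq C[h]_s|y|^s\bigg(\frac{1+|y|}{1+|x|}\bigg)^{d+4}.
\end{equation}
Plancherel's theorem for these second differences, with $y$ of length $1/(4R)$ along each coordinate axis, yields the first bound in \eqref{beta}. Plancherel's theorem for $\nabla g_\alpha$ yields the second.

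Put
\[
\mathcal L(f)=V\sum_{x\in x_0+\Gamma}(1+P(x))f(x)-\int(1+P)f .
\]
Since $P$ is odd, $\int Pg=0$; this is the symmetry exploited in \cite{gpr}. By Lemma \ref{llt}, $|\Err(h)-\mathcal L(g)|$ is therefore at most the first term of \eqref{toolbound}.

Fix a radial Schwartz function $\psi$ such that $\hat\psi(0)=1$ and $\hat\psi$ is supported in the unit ball. Let $\tilde g$ be the convolution of $g$ with $\lambda^d\psi(\lambda\,\cdot)$. As $\psi$ is even, \eqref{second} gives
\[
|g(x)-\tilde g(x)|\leq C\lambda^{-s}[h]_s(1+|x|)^{-d-4}.
\]
By \eqref{riemann}, $|\mathcal L(g-\tilde g)|$ is at most the second term of \eqref{toolbound}.

The Fourier transform of $\tilde g$ has the form $F(|\xi|)$, where $F$ is smooth and vanishes beyond $\lambda$. All non-zero dual vectors have length at least one, and $P$ is a cubic with bounded coefficients. Poisson summation thus gives
\[
|\mathcal L(\tilde g)|\leq C\sum_{\xi\in\Gamma^*\setminus\{0\}}\sum_{j=0}^3|F^{(j)}(|\xi|)|\leq C\sum_{l\geq1}\nu_l\bigg(\int_l^{l+1}\sum_{j=0}^4|F^{(j)}|^2\bigg)^{1/2}.
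\]
Here $\nu_l$ is the number of dual vectors with $l\leq|\xi|<l+1$, and we used the Sobolev inequality on $[l,l+1]$. Now $\sum_{R\leq l<2R}\nu_l^2\leq\NN(R)$, while polar coordinates show that
\[
\int_R^{2R}\sum_{j=0}^4|F^{(j)}|^2\leq CR^{1-d}\beta_R^2.
\]
The Cauchy--Schwarz inequality on each range $R\leq l<2R$ completes the proof.
\end{proof}

\section{A fixed number of cells}

We now find the order of $D_s$ for fixed $m$, uniformly in the cell probabilities. The upper bounds for $m=2$ and $s\in\{1,2\}$ are contained in \cite{gs}.

\begin{theorem}\label{fixed}
Let $m\geq2$, $1\leq s\leq2$ and $\lambda=np_*\geq1$. If $(m,s)\neq(4,1)$, then
\[
D_s\asymp\lambda^{-\min\{1,\,(m-2+2s)/4\}},
\]
with constants depending only on $m$ and $s$. If $m=4$, then
\begin{equation}\label{fourrange}
c\lambda^{-1}\leq D_1\leq C\lambda^{-1}\sqrt{\log(2\lambda)} .
\end{equation}
\end{theorem}

In the exceptional case, the order depends on the arithmetic of the probabilities.

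\begin{theorem}\label{four}
Let $m=4$, fix $p_1,\ldots,p_4$ and let $n\to\infty$. If all the $p_j$ are rational, then $D_1\asymp n^{-1}\sqrt{\log n}$, with constants depending on the $p_j$. Otherwise $D_1=o(n^{-1}\sqrt{\log n})$.
\end{theorem}

\begin{remark}
The lower end of \eqref{fourrange} is attained too. Suppose that three of the four expected counts are at least $16\lambda^2$. By \eqref{dual}, all dual vectors shorter than $2\lambda$ are then collinear. Hence $\NN(R)\leq CR/\sqrt\lambda$, and Theorem \ref{tool} gives $D_1\leq C/\lambda$.
\end{remark}

\begin{remark}
For no $m$ does the rate $n^{-1}$ extend to H\"older functions of exponent $s<1$. If the $p_j$ are rational, then $W$ lies in an arithmetic progression with step of order $n^{-1}$. The $s$-th power of the distance to this progression gives an error of order $n^{-s}$.
\end{remark}

\noindent\emph{Proof of Theorem \ref{fixed}.}

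\medskip\noindent\textbf{Proof Part I: Upper bounds}\medskip

We prove the upper bounds for all $h$ with $h(0)=0$ and $[h]_s\leq1$. For $1\leq\lambda<4m$ they hold because $\E W^4\leq C$. For $\lambda\geq4m$, the first two terms of \eqref{toolbound} are $O(1/\lambda)$. In the last sum only the terms with $K=R/\sqrt\lambda\geq c$ are non-zero, and each is at most
\[
C\lambda^{-(d-1)/4-s/2}\cdot K^{-(d-1)/2-s}\NN(R)^{1/2}.
\]
By Lemma \ref{pairs}, the factor after the dot is $O(K^{1/2-s}\sqrt{\log(2+K)})$ for $d\leq2$ and $O(K^{1-s})$ for $d=3$. It is summable over dyadic $K\geq c$ unless $(d,s)=(3,1)$.

For $d\geq4$ it suffices to take $s=1$. The sum is then at most $C\lambda^{-(d-1)/2}\sum_RR^{(d-3)/2}\leq C/\lambda$.

For $d=3$, the Cauchy--Schwarz inequality and \eqref{beta} also give
\begin{equation}\label{cs}
\sum_RR^{-1}\NN(R)^{1/2}\beta_R\leq C\bigg(\sum_RR^{-4}\NN(R)\bigg)^{1/2}\Big(\chi^2_{(3)}\big(|h|^2+|h'|^2\big)\Big)^{1/2}.
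\end{equation}
Since $R^{-4}\NN(R)\leq C\lambda^{-2}$, the upper bound in \eqref{fourrange} follows. We record the case $s=2$, valid for every $m\geq2$:
\begin{equation}\label{weighted}
|\Err(h)|\leq C[h]_2/\lambda .
\end{equation}

\medskip\noindent\textbf{Proof Part II: Lower bounds}\medskip

We use the moments of $W$ (see Haldane \cite{haldane}):
\begin{gather}
\E W=d,\qquad\Var W=2d+\frac{\Delta-2d}{n},\label{var}\\
\E(W-d)^3=8d+\frac{22\Delta+4d^2-28d}{n}+O(\lambda^{-2}).\label{third}
\end{gather}

Suppose that a polynomial $f$ of degree at most three, with coefficients bounded by $C$, satisfies $|\Err(f)|\geq c/\lambda$. We claim that $D_s\geq c'/\lambda$. Let $\zeta$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$, and put $f_T(w)=f(w)\zeta(w/T)$ for $T\geq1$. Then $[f-f_T]_2\leq C/T$. By \eqref{weighted}, $|\Err(f_T)|\geq c/(2\lambda)$ when $T$ is a large enough constant. As $\|f_T\|_{(s)}$ is bounded, the claim follows.

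If $\Delta\geq4d$, then $1/p_*\leq\Delta+m^2\leq C\Delta$, and \eqref{var} shows that we may take $f(w)=w^2$. If $\Delta<4d$, then $p_*\geq c$ and $\lambda\asymp n$. In this case $W$ is bounded when $n$ is bounded, which forces $D_s\geq c$. For large $n$ and $m\geq3$ we take $f(w)=(w-d)^3-12(w-d)^2$, since \eqref{var} and \eqref{third} give
\[
\Err(f)=\frac{10\Delta+4d(d-1)}{n}+O(n^{-2}).
\]
Thus $D_s\geq c/\lambda$ for $m\geq3$, and also for $m=2$ when $\lambda$ is bounded. The remaining lower bounds are supplied by the next lemma, which is proved in Section 5. \hfill$\square$

\begin{lemma}\label{osc}
If $m\in\{2,3\}$ and $\lambda$ is sufficiently large, then $D_s\geq c\lambda^{-(d-1)/4-s/2}$.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{four}.} In this proof, constants may depend on the $p_j$, and $n$ is large.

\medskip\noindent\textbf{Proof Part I: Irrational probabilities}\medskip

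If $Q_p$ is proportional to a rational form, then the products $p_ip_j$, $i\neq j$, have rational ratios, and so all the $p_j$ are rational. In the remaining case, (E2) applies to $Q_p(k)-Q_p(k')$.

By \eqref{dual}, a pair counted by $\NN(R)$ has $|k|,|k'|\leq CR/\sqrt n$ and $|Q_p(k)-Q_p(k')|<4R/n$. Hence, for each $\epsilon>0$, we have $\NN(R)\leq C\epsilon R^4/n^2$ when $C_\epsilon\sqrt n\leq R\leq\epsilon n$. Only $O_\epsilon(1)$ other dyadic values of $R$ contribute, so
\[
\sum_RR^{-4}\NN(R)\leq n^{-2}(C\epsilon\log n+C_\epsilon).
\]
The assertion follows from \eqref{toolbound} and \eqref{cs}.

\medskip\noindent\textbf{Proof Part II: Rational probabilities}\medskip

Only the lower bound is needed. As in the mean square problem for the sphere \cite{jarnik}, the logarithm comes from Gauss sums. We pass from mean square to mean by a fourth moment estimate.

Choose a positive integer $L$ with all $L/p_j$ integral. Then $nL(W+n)=\sum_j(L/p_j)U_j^2$ is an integer quadratic polynomial $Q$ in $(U_1,U_2,U_3)$. Its quadratic part has a positive definite integer matrix $A$ that does not depend on $n$. For $q$ coprime to $2\det A$, squaring the modulus shows that
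\[
\bigg|q^{-3}\sum_{z\in(\Z/q\Z)^3}e(Q(z)/q)\bigg|=q^{-3/2}.
\]
Fix a non-zero $\omega\in C_c^\infty(1,2)$ with $0\leq\omega\leq1$, and put $t_q=2\pi nL/q$. Apply Lemma \ref{llt} and split $x_0+\Gamma$ into $q^3$ cosets of $q\Gamma$. On each coset $\mathrm e^{it_q|x|^2}$ is constant, and $q^3V\sum\omega(|x|^2)\phi(x)=\chi^2_{(3)}\omega+O(q/\sqrt n)$. Hence, for $q\leq n^{1/8}$,
\[
\big|\E[\omega(W)\mathrm e^{it_qW}]\big|=q^{-3/2}\chi^2_{(3)}\omega+O(q/\sqrt n)\geq cq^{-3/2}.
\]
The corresponding chi-square expectation is $O(1/t_q)$. Integration by parts gives, uniformly in $w$,
\[
h_q(w):=\int_0^w\omega(y)\mathrm e^{it_qy}\,dy=\frac{\omega(w)\mathrm e^{it_qw}}{it_q}+O(t_q^{-2}).
\]
Consequently there are unimodular numbers $\epsilon_q$ with
\begin{equation}\label{oneq}
\epsilon_q\Err(h_q)\geq cq^{-1/2}/n .
\end{equation}

Let $X=n^{1/18}$. Let $\mathcal Q$ be the set of products $q=\ell r$, where $\ell\in(X,X^2]$ is prime and $r\leq X^{1/4}$ is coprime to $2\det A$. Each $q\in\mathcal Q$ has a unique such representation and is at most $n^{1/8}$. By Mertens' theorem, $\sum_{q\in\mathcal Q}1/q\asymp\log n$. We claim that
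\begin{equation}\label{fourth}
f(w)=\sum_{q\in\mathcal Q}\epsilon_qq^{-1/2}\mathrm e^{it_qw}\qquad\text{satisfies}\qquad\int_1^2|f|^4\leq C\log^2n .
\end{equation}
Expand the fourth power. If $1/q_1+1/q_2-1/q_3-1/q_4$ is non-zero, its modulus is at least $n^{-1/2}$. Such terms contribute at most $Cn^{-1/2}(\sum_qq^{-1/2})^4=O(n^{-1/4})$.

If it is zero, multiply by $r_1r_2r_3r_4$ and collect equal primes. This gives $\sum_\ell A_\ell/\ell=0$ for integers $A_\ell$ with $|A_\ell|\leq4X^{3/4}<\ell$, so every $A_\ell$ vanishes. Therefore either $\{q_1,q_2\}=\{q_3,q_4\}$, or all four primes coincide. The first case contributes $O(\log^2n)$ and the second at most $CX^{1/2}\sum_{\ell>X}\ell^{-2}=o(1)$. This proves \eqref{fourth}.

For a constant $B\geq1$, let $f_1$ be the nearest-point projection of $f$ onto the centred disc of radius $B\sqrt{\log n}$, and let $f_2=f-f_1$. Put $F_j(w)=\int_0^w\omega f_j$. By \eqref{oneq},
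\[
\Err(F_1)+\Err(F_2)\geq cn^{-1}\log n,\qquad\text{while}\qquad|\Err(F_1)|\leq B\sqrt{\log n}\,D_1 .
\]
Since $|f_2|\leq|f|^2/(B\sqrt{\log n})$, estimate \eqref{fourth} gives $\|F_2\|\leq\|F_2'\|_{L^2}\leq C\sqrt{\log n}/B$. The projection is Lipschitz, so $[F_2]_2\leq C(\|f\|+\|f'\|)\leq Cn$. Now \eqref{toolbound} with $s=2$ and \eqref{cs} yield
\[
|\Err(F_2)|\leq\frac{C\log n}{Bn}+\frac Cn .
\]
Taking $B$ large enough gives $D_1\geq cn^{-1}\sqrt{\log n}$. \hfill$\square$

\section{Application to an arbitrary number of cells}

From here on all constants are universal, except in the proofs of Lemmas \ref{llt} and \ref{osc}.

Most earlier bounds for Pearson's statistic with non-smooth test functions concern the Kolmogorov distance. For fixed probabilities, this distance is $O(n^{-(m-1)/m})$ by \cite{yarnold}, and $O(n^{-1})$ when $m\geq6$ by \cite{gu,gz}. The recent theorem of Naumov, Samsonov, Spokoiny and Ulyanov \cite[Theorem 2.1]{nssu}, applied to $W$, gives the Kolmogorov bound $C(m+\Delta/m)/n$ for $m\geq6$. Such bounds control test functions of bounded variation, but not $D_1$. Even if one integrated the last bound only over a window of length $\sqrt m$, the result for equiprobable cells would be $m^{3/2}/n$. The true order of $D_1$ is $m/n$, as our main theorems show.

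\begin{theorem}\label{upper}
For all $m\geq5$, $n\geq1$ and $p_1,\ldots,p_m>0$, and every Lipschitz function $h$,
\[
|\E h(W)-\chi^2_{(m-1)}h|\leq\frac Cn\bigg\{m\|h'\|+\frac\Delta m\min\big(\|h\|+\|h'\|,\ \sqrt m\,\|h'\|\big)\bigg\}.
\]
\end{theorem}

\begin{theorem}\label{exact}
If $m\geq5$ and $np_*\geq1$, then
\[
\frac cn\bigg(m+\frac\Delta{\sqrt m}\bigg)\leq D_1\leq\frac Cn\bigg(m+\frac\Delta{\sqrt m}\bigg).
\]
\end{theorem}

Since $m+\Delta/m=m^{-1}\sum_jp_j^{-1}\leq1/p_*$, Theorem \ref{upper} gives \eqref{newbl} and the following simpler bounds.

\begin{corollary}
For $m\geq5$, we have $|\Err(h)|\leq C(\|h\|+\|h'\|)/(np_*)$ and $D_1\leq C\sqrt m/(np_*)$.
\end{corollary}

\begin{remark}
The corresponding bounds in \cite{gpr} are of order $m/(np_*)$ with five derivatives and $(np_*)^{-1/2}$ with two. The corollary shows that the faster rate costs neither extra derivatives nor a factor $m$.
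\end{remark}

\begin{remark}
For $m\geq5$ equiprobable cells, $D_1\asymp\min(m/n,\sqrt m)$ for every $n\geq1$. The upper bound follows from Theorem \ref{upper} and \eqref{var}. For the lower bound, note that $W\in(m/n)\Z-n$. Take $h$ to be the distance to this set, and use that the chi-square density is unimodal and at most $C/\sqrt m$.
\end{remark}

\noindent\emph{Proof of Theorem \ref{upper}.} We extend $h$ as a constant to the negative half-line. After convolution with a narrow normal density, we may assume that all its derivatives of positive order are bounded.

\medskip\noindent\textbf{Proof Part I: Merging the cells}\medskip

Put
\[
\delta=\frac{\Delta}{mn},\qquad\theta=\frac mn+\delta=\frac1m\sum_{j=1}^m\frac1{\lambda_j},\qquad\delta_j=\frac{(1-mp_j)^2}{\lambda_j}.
\]
Then $\sum_j\delta_j=m\delta$ and $1/\lambda_j\leq\delta_j+2m/n$. Relabel the cells so that $\delta_1\leq\cdots\leq\delta_m$.

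We use the classical partition of Pearson's statistic \cite{lancaster}. If a group $I$ of cells has total count $T$ and total expected count $L$, then
\begin{equation}\label{partition}
\sum_{j\in I}\frac{(U_j-\lambda_j)^2}{\lambda_j}=\frac{(T-L)^2}{L}+\frac TL\,W_I .
\end{equation}
Given $T$ and the counts outside $I$, the variable $W_I$ is Pearson's statistic for $T$ trials with probabilities $\lambda_j/L$. The last term is zero if $T=0$.

Let $N_k=\sum_{j\leq k}U_j$, $\Lambda_k=\sum_{j\leq k}\lambda_j$ and $\tau_k=N_k/\Lambda_k$. Let $W_k$ be Pearson's statistic after the first $k$ cells have been merged. With $G_k\sim\chi^2_{(k)}$ independent of the counts and $G_0=0$, define
\[
H_k=W_k+\tau_kG_{k-1},\qquad1\leq k\leq m .
\]
Then $H_1=W$ and $H_m\sim\chi^2_{(m-1)}$. We compare consecutive $H_k$ in the manner of Lindeberg, using the following lemma, which is proved in Section 5.

\begin{lemma}\label{step}
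Let $k,N\geq1$, $0<q<1$ and $\sigma^2=Nq(1-q)$. Let $B\sim\operatorname{Bin}(N,q)$ and $G\sim\chi^2_{(k-1)}$ be independent, and put
\[
A=\frac{(B-Nq)^2}{\sigma^2}+\frac{N-B}{N(1-q)}\,G,\qquad a=\frac{((k+1)q-1)^2}{\sigma^2},\qquad b=a+\frac1{\sigma^2}.
\]
For $g$ on $\R$ with bounded derivatives of all positive orders, let $\mu(g)=\E g(A)-\chi^2_{(k)}g$ and $u(x)=\E g(x+G)$.
\begin{itemize}
\item[(i)] We have $|\mu(g)|\leq C\{(a+b/k)\|g''\|+b\|g'''\|\}$.
\item[(ii)] If $k\geq10$, then $\|u^{(j)}\|\leq Ck^{-(j-l)/2}\|g^{(l)}\|$ for $0\leq l\leq j\leq3$, and
\[
|\mu(g)|\leq a\|u''\|+Cb\min\big(k^{-3/2}\|g\|,\ k^{-1}\|g'\|\big).
\]
\item[(iii)] If $\sigma\geq1/2$ and $g(x)=\mathrm e^{irx}$ with $0<r\leq1$, then
\[
\bigg|\mu(g)+u(0)\bigg(\frac{ar^2}2+\frac{2ir^3}{3\sigma^2}\bigg)\bigg|\leq C\bigg\{\frac{br^2}k+\big(\sqrt{ab}+a^{3/2}\big)r^3+br^4\bigg\}.
\]
\end{itemize}
\end{lemma}

At step $k$, write $\tau=\tau_{k+1}$ and condition on $N_{k+1},U_{k+2},\ldots,U_m$. By \eqref{partition}, $H_k=W_{k+1}+\tau A$, where $A$ is as in the lemma with $N=N_{k+1}$, $B=U_{k+1}$ and $q=\lambda_{k+1}/\Lambda_{k+1}$. Therefore
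\begin{equation}\label{telescope}
\E h(H_k)-\E h(H_{k+1})=\E\Psi_k(W_{k+1}),\qquad\Psi_k(w)=\mu\big(h(w+\tau\,\cdot)\big).
\end{equation}
The random function $\Psi_k$ is determined by $N_{k+1}$, and is taken to be zero if $N_{k+1}=0$. The parameters of the lemma are $\sigma^2=\tau\sigma_k^2$, $a=a_k/\tau$ and $b=b_k/\tau$, where
\[
\frac1{\sigma_k^2}=\frac1{\lambda_{k+1}}+\frac1{\Lambda_k},\qquad a_k=\frac1{\lambda_{k+1}}+\frac{k^2}{\Lambda_k}-\frac{(k+1)^2}{\Lambda_{k+1}},\qquad b_k=a_k+\frac1{\sigma_k^2}.
\]

The $a_k$ telescope. Taking $x=m/n$ below and using the ordering of the cells, we find
\begin{equation}\label{asum}
\sum_{k<l}a_k=\sum_{j\leq l}\frac1{\lambda_j}-\frac{l^2}{\Lambda_l}=\min_x\sum_{j\leq l}\frac{(1-x\lambda_j)^2}{\lambda_j}\leq l\delta,
\end{equation}
with equality for $l=m$. The ordering also gives $\sum_{j\leq l}1/\lambda_j\leq2l\theta$, whence
\begin{equation}\label{bsum}
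\sum_{k<l}b_k\leq5l\theta,\qquad\E(\tau_l-1)^2\leq\frac1{\Lambda_l}\leq\frac{2\theta}{l}.
\end{equation}
In particular, the event $\Omega_k=\{|\tau_{k+1}-1|\leq1/2\}$ satisfies $\PP(\Omega_k^c)\leq8\theta/k$.

\medskip\noindent\textbf{Proof Part II: Reductions and the first group of cells}\medskip

Assume that $\|h'\|=1$ and put $M=\min(\|h\|+1,\sqrt m)$. As $M\geq1$, it suffices to prove
\begin{equation}\label{goal}
|\Err(h)|\leq C(\theta+\delta M).
\end{equation}
By \eqref{var},
\[
|\Err(h)|\leq\min\big(2\|h\|,\sqrt{\Var W}+\sqrt{2d}\big)\leq C\min\big(\|h\|,\sqrt{m(1+\delta)}\big).
\]
This proves \eqref{goal} if $\delta\geq1$, and also if $\delta<1$ and $\theta^2\geq m/400$. For $5\leq m\leq400$, Theorem \ref{fixed} gives $D_1\leq C/\lambda\leq C'\theta$. The restriction $\lambda\geq1$ is not needed for this, because $D_1\leq2d$. We may thus assume that
\begin{equation}\label{regime}
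m>400,\qquad\delta<1,\qquad\theta^2<m/400 .
\end{equation}

Put $\vartheta=\max(1,\theta)$ and $k_0=\max(10,\lceil\theta^2\rceil)$, so that $k_0\geq\vartheta^2$. We claim that
\begin{equation}\label{start}
|\E h(W)-\E h(H_{k_0})|\leq C\theta .
\end{equation}
Apply \eqref{partition} to $I=\{1,\ldots,k_0\}$. The left side of \eqref{start} is at most $\E[\tau_{k_0}D']$, where $D'$ is the Wasserstein distance between the conditional law of $W_I$ and $\chi^2_{(k_0-1)}$. The conditional expected counts are $\tau_{k_0}\lambda_j$. If $k_0=10$, the bound for ten cells gives $\tau_{k_0}D'\leq C\sum_{j\leq10}1/\lambda_j\leq C\theta$. If $k_0>10$, then by \eqref{var} and \eqref{asum} the conditional variance of $W_I$ is at most $2k_0+k_0/\tau_{k_0}$. Hence $\E[\tau_{k_0}D']\leq C\sqrt{k_0}\leq C\theta$.

\medskip\noindent\textbf{Proof Part III: The remaining cells}\medskip

Let $k\geq k_0$ and $z_k=a_kM+b_k$. We shall show that
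\begin{equation}\label{stepbound}
|\E\Psi_k(W_{k+1})|\leq Cz_k\bigg(\frac{\vartheta}{k^{3/2}}+\frac1m\bigg).
\end{equation}
By \eqref{asum} and \eqref{bsum}, $\sum_{k<l}z_k\leq l(\delta M+5\theta)$. Summing \eqref{stepbound} over dyadic ranges of $k\geq k_0\geq\vartheta^2$ therefore gives $C(\theta+\delta M)$. Together with \eqref{telescope} and \eqref{start}, this proves \eqref{goal}.

Lemma \ref{step}(ii), applied to $h(w+\tau\,\cdot)$ and to $h'(w+\tau\,\cdot)$, gives
\[
\|\Psi_k\|\leq C\bigg\{a_k\min\bigg(\frac{\|h\|}{\tau k},\frac1{\sqrt k}\bigg)+\frac{b_k}k\bigg\},\qquad
\|\Psi_k'\|\leq\frac C\tau\bigg\{a_k\min\bigg(\frac{\|h\|}{\tau k^{3/2}},\frac1k\bigg)+\frac{b_k}{k^{3/2}}\bigg\}.
\]
Thus $\|\Psi_k\|\leq Cz_k/\sqrt k$ always, and the event $\Omega_k^c$ contributes at most $Cz_k\theta k^{-3/2}$ to the expectation in \eqref{stepbound}. On $\Omega_k$,
\begin{equation}\label{psi}
\|\Psi_k\|\leq Cz_k/k,\qquad\|\Psi_k'\|\leq Cz_k/k^{3/2}.
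\end{equation}
The first bound proves \eqref{stepbound} when $k+1>m/2$. For smaller $k$ it would lose a logarithm on summation, so we also use the smoothing provided by the unmerged cells. The next lemma is proved in Section 5.

\begin{lemma}\label{smooth}
Assume \eqref{regime}. There are a $\sigma$-field $\mathcal G\supset\sigma(U_j:j\leq m/2)$ and an event $\Omega\in\mathcal G$ with $\PP(\Omega^c)\leq C\vartheta^2/m$ that have the following property. On $\Omega$, the conditional law of $\sum_{j>m/2}(U_j-\lambda_j)^2/\lambda_j$ given $\mathcal G$ is within Wasserstein distance $C\vartheta$ of a normal law with variance at least $cm$.
\end{lemma}

Let $k+1\leq m/2$. Then $\Psi_k$ and $\Omega_k$ are $\mathcal G$-measurable, and $W_{k+1}$ differs from the sum in Lemma \ref{smooth} by a $\mathcal G$-measurable variable. By \eqref{psi}, the event $\Omega_k\cap\Omega^c$ contributes at most $Cz_k\vartheta^2/(km)\leq Cz_k/m$.

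On $\Omega_k\cap\Omega$ we condition on $\mathcal G$ and replace $W_{k+1}$ by a normal variable of variance $v\geq cm$. By \eqref{psi}, this costs at most $Cz_k\vartheta k^{-3/2}$. Averaging over the normal variable replaces $h$ by its convolution $h_v$ with $N(0,v)$, and
\[
\|h_v''\|\leq CM/m,\qquad\|h_v'''\|\leq C/m .
\]
By Lemma \ref{step}(i), what remains is at most
\[
C\bigg\{\bigg(a_k+\frac{b_k}k\bigg)\frac Mm+\frac{b_k}m\bigg\}\leq Cz_k\bigg(\frac1m+\frac1{k^{3/2}}\bigg).
\]
This establishes \eqref{stepbound}, and with it the theorem. \hfill$\square$

\bigskip
\noindent\emph{Proof of Theorem \ref{exact}.} The upper bound is part of Theorem \ref{upper}. For $m$ below any fixed constant, the lower bound follows from Theorem \ref{fixed}, since $\delta\leq\theta\leq1/\lambda$. We may therefore take $m$ large.

We keep the notation of Part I above. As $\lambda\geq1$, we have $\theta\leq1$, $a_k\leq m$ and $\sigma_k^2\geq1/2$. Let $0<\epsilon\leq1/2$ and put
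\[
t=\epsilon/\sqrt m,\qquad h(w)=\mathrm e^{it(w-d)},\qquad x_k=a_kt^2+b_kt^3 .
\]
We use \eqref{telescope} for all $1\leq k<m$. On $\Omega_k$, apply Lemma \ref{step}(iii) with $r=t\tau$. The main term of $\Psi_k(W_{k+1})$ is
\[
-\mathrm e^{it(W_{k+1}-d)}u(0)\bigg(\frac{\tau a_kt^2}2+\frac{2i\tau^2t^3}{3\sigma_k^2}\bigg),\qquad u(0)=\E[\mathrm e^{it\tau G_{k-1}}\mid\tau].
\]
Since $\sqrt{a_kb_k}\,t^3\leq\sqrt t\,x_k$ and $t\sqrt{a_k}\leq\epsilon$, the remainder is at most $Cx_k\{\epsilon+\sqrt t+1/(kt)\}$.

By \eqref{var}, $W_{k+1}$ has mean $d-k$ and variance at most $3m$. By \eqref{bsum}, $\E|\tau-1|\leq Ck^{-1/2}$. Consequently
\[
\E\big|\mathrm e^{it(W_{k+1}-d)}u(0)-1\big|\leq t\,\E|W_{k+1}+\tau G_{k-1}-d|\leq C\epsilon .
\]
On $\Omega_k^c$, Lemma \ref{step}(i) gives $\|\Psi_k\|\leq C(1+\tau^2)x_k\{1+1/(kt)\}$, and
\[
\E[(1+\tau^2)1_{\Omega_k^c}]\leq C\E(\tau-1)^2\leq C/k.
\]
Combining these estimates with $\sqrt t\leq k^{-1/4}$, we obtain
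\[
\bigg|\E\Psi_k(W_{k+1})+\frac{a_kt^2}2+\frac{2it^3}{3\sigma_k^2}\bigg|\leq Cx_k\bigg(\epsilon+\frac1{k^{1/4}}+\frac1{kt}\bigg).
\]
Put $X=m(\delta t^2+\theta t^3)$. By \eqref{asum} and \eqref{bsum}, $\sum_{k<l}x_k\leq5Xl/m$. Summing over dyadic ranges gives
\[
\bigg|\Err(h)+\frac{m\delta t^2}2+\frac{2it^3}3\sum_{k<m}\frac1{\sigma_k^2}\bigg|\leq CX\bigg(\epsilon+\frac1{m^{1/4}}+\frac{\log m}{\epsilon\sqrt m}\bigg).
\]
One of the two main terms is real and the other imaginary, and $\sum_{k<m}\sigma_k^{-2}\geq m\theta$. Their sum therefore has modulus at least $X/4$. If we first fix $\epsilon$ small and then take $m$ large, the right side is at most $X/8$. Since $\|h'\|=t$,
\[
D_1\geq\frac X{8t}=\frac{\epsilon\delta\sqrt m+\epsilon^2\theta}{8}\geq\frac cn\bigg(m+\frac\Delta{\sqrt m}\bigg),
\]
as required. \hfill$\square$

\section{Further proofs}

\noindent\emph{Proof of Lemma \ref{llt}.} For $\lambda\geq1/4$, every moment of $|S|$ is bounded, by Rosenthal's inequality. By \eqref{riemann}, so is every moment of the weights $V\phi(x)|1+P(x)|$. This settles the case $\lambda<8$, and shows that the points with $|x|>\lambda^{1/6}$ contribute $O(1/\lambda)$.

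At the other points, $y_j=x_j/\sqrt{\lambda_j}$ satisfies $|y_j|\leq1/2$ and $\sum_j\lambda_jy_j=0$. Stirling's formula gives
\begin{align*}
\log\PP(S=x)&=\log\frac V{(2\pi)^{d/2}}-\sum_j\Big\{\lambda_j(1+y_j)+\frac12\Big\}\log(1+y_j)+O(\lambda^{-1})\\
&=\log(V\phi(x))+P(x)+O\big((1+|x|^4)/\lambda\big).
\end{align*}
The last two terms are bounded in this range. Hence
\[
\PP(S=x)=V\phi(x)\big\{1+P(x)+O((1+|x|^6)/\lambda)\big\},
\]
and we conclude with \eqref{riemann}. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma \ref{osc}.} Suppose that $\lambda\to\infty$ and $\lambda^{(d-1)/4+s/2}D_s\to0$ along some sequence of parameters. We shall find a frequency at which the terms of the Poisson sum do not cancel.

The lattices $\lambda^{-1/2}\Gamma^*$ are uniformly discrete by Lemma \ref{pairs}. By \eqref{dual}, each contains a vector of length $\sqrt{1-p_*}$. Along a subsequence they therefore converge locally to a non-trivial discrete subgroup $\Lambda$ of $\R^d$. For $\kappa\in\Lambda$, let $\xi_\kappa\in\Gamma^*$ be the eventually unique vector with $\lambda^{-1/2}\xi_\kappa\to\kappa$. By a diagonal argument we may assume that $e(\xi_\kappa\cdot x_0)\to\chi(\kappa)$ for a character $\chi$ of $\Lambda$, and that every difference $|\xi_\kappa|-|\xi_{\kappa'}|$ converges in $[-\infty,\infty]$.

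Call $\kappa$ and $\kappa'$ equivalent if this limit is finite. Equivalent points have equal length, so the classes are finite. There is a class $\mathcal C\neq\{0\}$ with $\sum_{\kappa\in\mathcal C}\chi(\kappa)\neq0$. Indeed, otherwise $\sum_{\kappa\in\Lambda}\chi(\kappa)\mathrm e^{-\pi t|\kappa|^2}=1$ for all $t>0$. But by Poisson summation in the span of $\Lambda$, of dimension $r\geq1$, this sum equals $ct^{-r/2}\sum_z\mathrm e^{-\pi|z|^2/t}$, with $z$ running over a lattice coset. It thus tends to $0$ or $\infty$ as $t\to0$.

Fix $\kappa_0\in\mathcal C$, and put $\rho=|\xi_{\kappa_0}|\asymp\sqrt\lambda$ and $y_\kappa=\lim(|\xi_\kappa|-\rho)$ for $\kappa\in\mathcal C$. The entire function $r\mapsto\sum_{\kappa\in\mathcal C}\chi(\kappa)e(-y_\kappa r)$ is non-zero at the origin. We can therefore choose $\omega\in C_c^\infty(1,2)$ with
\[
\Sigma:=\sum_{\kappa\in\mathcal C}\chi(\kappa)\hat\omega(y_\kappa)\neq0 .
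\]
Define $h$ by $h(|x|^2)\phi(x)=g(x):=|x|^{-(d-1)/2}\omega(|x|)e(\rho|x|)$. Then $\|h\|=O(1)$ and $\|h\|_{(s)}=O(\rho^s)$. Lemma \ref{llt} and Poisson summation give
\[
\Err(h)=\sum_{\xi\in\Gamma^*\setminus\{0\}}e(\xi\cdot x_0)\hat g(\xi)+O(\lambda^{-1/2}).
\]
For $|\xi|\geq1$,
\[
|\xi|^{(d-1)/2}\hat g(\xi)=\mathrm e^{i\pi(d-1)/4}\hat\omega(|\xi|-\rho)+O\Big(|\xi|^{-1}\big(1+\big||\xi|-\rho\big|\big)^{-4}\Big).
\]
For $d=1$ this follows from $\hat g(\xi)=\hat\omega(|\xi|-\rho)+\hat\omega(-|\xi|-\rho)$. For $d=2$, insert the asymptotic expansion of the Bessel function into $\hat g(\xi)=2\pi\int r^{1/2}\omega(r)e(\rho r)J_0(2\pi r|\xi|)\,dr$ and integrate by parts.

Now multiply the Poisson sum by $\rho^{(d-1)/2}$. The terms with $|\xi|>2\rho$ contribute $O(\sum_{\xi\neq0}|\xi|^{-4})=O(\lambda^{-2})$. There are boundedly many other terms, and those not coming from $\mathcal C$ tend to zero. As $d\leq2$, we also have $\rho^{(d-1)/2}\lambda^{-1/2}\to0$. Hence $\rho^{(d-1)/2}|\Err(h)|\to|\Sigma|>0$, contradicting the choice of the sequence. \hfill$\square$

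\bigskip
\noindent\emph{Proof of Lemma \ref{step}.} Let $Z$ be standard normal, and put
\[
Y=\frac{B-Nq}{\sigma},\qquad\gamma=\E Y^3=\frac{1-2q}\sigma,\qquad J=Y^2-\gamma Y,\qquad\beta=\frac q\sigma,\qquad\eta=\frac{(k+1)q-1}{\sigma}.
\]
Then $\eta^2=a$ and $(k+1)\beta=\eta+1/\sigma$, so that
\begin{equation}\label{small}
k\beta\leq\sqrt{2b},\qquad1/N\leq\beta/\sigma\leq\sqrt2\,b/k .
\end{equation}

\emph{Binomial estimates.} Write $Y=N^{-1/2}\sum_iX_i$ with independent standardised Bernoulli variables $X_i$. Then $J=1+N^{-1}\sum_{i\neq j}X_iX_j$. Hence $\E J=1$, $\E YJ=0$, $\E J^2=3-2/N$ and
\begin{equation}\label{jthird}
\E(J-1)^3=(1-1/N)\{8(1-2/N)+4\gamma^2\},\qquad\gamma^2=\sigma^{-2}-4/N .
\end{equation}
We claim that, for smooth $v$,
\begin{align}
|\E v(J)-\E v(Z^2)+v''(0)/N|&\leq C\sigma^{-2}\|v'''\|,\label{even}\\
|\E[Yv(J)]|&\leq C\sigma^{-1}\min(\|v'\|,\|v''\|).\label{odd}
\end{align}
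The moments just listed allow us to subtract from $v$ its Taylor polynomial at zero, of degree two in \eqref{even} and of degree zero or one in \eqref{odd}.

Suppose first that $\sigma<1/2$. By \eqref{jthird} and the Cauchy--Schwarz inequality,
\[
\E Y^2J^2=\E J^3+\gamma\E YJ^2\leq C\sigma^{-2}+\sigma^{-1}(3\E Y^2J^2)^{1/2}.
\]
So $\E Y^2J^2\leq C\sigma^{-2}$ and $\E|Y|J^2\leq C/\sigma$. It follows that $\E|J|^3\leq\E Y^2J^2+|\gamma|\E|Y|J^2\leq C\sigma^{-2}$. Also $\E|YJ|\leq\sqrt3$. These bounds give \eqref{even} and \eqref{odd}.

Suppose next that $\sigma\geq1/2$. Lemma \ref{llt} for two cells and the midpoint rule show that
\[
\E f(Y)=\E[f(Z)(1+P(Z))]+O(\sigma^{-2})
\]
whenever $f,f',f''$ are $O((1+|y|)^{10})$. Here $P$ is an odd cubic with coefficients $O(1/\sigma)$. If only $f$ and $f'$ are so bounded, then $\E f(Y)=\E f(Z)+O(1/\sigma)$. Apply these statements to $v(y^2-\gamma y)$ and $yv(y^2-\gamma y)$ respectively, expand in $\gamma$, and note that odd functions of $Z$ have mean zero. We obtain
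\begin{equation}\label{growth}
\E v(J)=\E v(Z^2)+O(\sigma^{-2}),\qquad\E[Yv(J)]=O(\sigma^{-1}),
\end{equation}
provided that $v$, $v'$ and, for the first assertion, $v''$ are $O((1+|x|)^4)$. Applied to the Taylor remainders, \eqref{growth} gives \eqref{even} and \eqref{odd}.

\emph{Chi-square estimates.} Let $\bar G=G-(k-1)$. For $\nu\geq3$, the $\chi^2_{(\nu)}$ density $f_\nu$ satisfies $f_\nu'(x)=f_{\nu-2}(x)(\nu-2-x)/(2\nu-4)$. For $k\geq10$, write $f_{k-1}$ as a convolution of three such densities with nearly equal degrees of freedom, and put at most one derivative on each. This shows that the density $f$ of $\bar G/\sqrt k$ satisfies
\begin{equation}\label{density}
\int(1+|y|)^3|f^{(j)}(y)|\,dy\leq C,\qquad0\leq j\leq3 .
\end{equation}
The bounds on $\|u^{(j)}\|$ in (ii) follow.

Put $\Phi_x(\rho)=\E g(x+k-1+\rho\bar G)$ and $u_+(x)=\E u(x+G_2)$, where $G_2\sim\chi^2_{(2)}$. Then $\Phi_x(1)=u(x)$. The chi-square Stein identity gives
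\[
\Phi_x'(1)=\E[\bar Gg'(x+G)]=2\E[Gg''(x+G)]=2(k-1)u_+''(x).
\]
Moreover,
\begin{equation}\label{scale}
|\Phi_x(\rho)-\Phi_x(1)-(\rho-1)\Phi_x'(1)|\leq C(\rho-1)^2k^{j/2}\|g^{(j)}\|
\end{equation}
for $j=2$, and also for $j=0,1$ if $k\geq10$. For $j=2$ this is Taylor's theorem. For $j=0,1$ and $|\rho-1|\leq1/2$, differentiate
\[
\Phi_x(\rho)-g(x+k-1)=\int\{g(x+k-1+\sqrt k\,y)-g(x+k-1)\}\,\rho^{-1}f(y/\rho)\,dy
\]
in $\rho$; by \eqref{density}, the first two derivatives are at most $Ck^{j/2}\|g^{(j)}\|$. For $|\rho-1|>1/2$, use this bound on $\Phi_x'(1)$ together with $|\Phi_x(\rho)-\Phi_x(1)|\leq\min(2\|g\|,|\rho-1|\sqrt{2k}\,\|g'\|)$.

\emph{Decomposition.} We have $A=(J-\eta Y)+k-1+(1-\beta Y)\bar G$ and $\chi^2_{(k)}g=\E u(Z^2)$. Taking $x=J-\eta Y$ and $\rho=1-\beta Y$ in \eqref{scale} gives $\mu(g)=I_1+\cdots+I_5$, where
\begin{align*}
I_1&=\E[u(J-\eta Y)-u(J)+\eta Yu'(J)],&I_2&=\E u(J)-\E u(Z^2),\\
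I_3&=-\eta\,\E[Yu'(J)],&I_4&=-2(k-1)\beta\,\E[Yu_+''(J-\eta Y)],
\end{align*}
and $I_5$ is the expected remainder. From \eqref{small}, \eqref{even}, \eqref{odd}, \eqref{scale} and $\|u_+^{(l)}\|\leq\|u^{(l)}\|$,
\begin{gather*}
|I_1|\leq\tfrac12a\|u''\|,\qquad|I_2|\leq Cb\big(k^{-1}\|u''\|+\|u'''\|\big),\qquad|I_3|\leq C\sqrt{ab}\,\|u'''\|,\\
|I_4|\leq C\sqrt{ab}\,\|u'''\|+Cb\min\big(\|u'''\|,\|u^{(4)}\|\big),\qquad|I_5|\leq Cbk^{j/2-2}\|g^{(j)}\| .
\end{gather*}
Since $a\leq b$, parts (i) and (ii) follow.

In part (iii), $u(x)=u(0)\mathrm e^{irx}$, and the bounds for $I_3,I_4,I_5$ are already sufficient. The moments of $Y$ are bounded for $\sigma\geq1/2$, so
\[
I_1=\tfrac12au''(0)+O\big((a+a^{3/2})r^3\big).
\]
By \eqref{jthird}, $\E J^3-\E Z^6=4\sigma^{-2}+O(1/N)$. Subtract from $u$ its cubic Taylor polynomial and apply \eqref{growth} to the remainder. This gives
\[
I_2=\frac{2u'''(0)}{3\sigma^2}+O\bigg(\frac{r^2}N+\frac{r^4}{\sigma^2}\bigg),
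\]
and (iii) follows from \eqref{small}. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma \ref{smooth}.} By \eqref{regime}, $n\geq m/\theta>400$. For $m/2<j\leq3m/4$, the ordering of the cells gives $\delta_j\leq4\delta<4$ and $1/\lambda_j\leq4\theta$. If $\theta\geq17$, then $m/n\geq16$ and $(1-mp_j)^2/(mp_j)=\delta_jn/m\leq1/4$, so that $\lambda_j\asymp n/m\asymp1/\theta$. In every case, therefore,
\[
\min(1,\lambda_j)\asymp1/\vartheta,\qquad m/2<j\leq3m/4 .
\]

Form at least $m/10$ disjoint pairs from these cells. For a pair with expected counts $\lambda',\lambda''$ and total count $T$, put $L=\lambda'+\lambda''$ and $q=\lambda'/L$. Call the pair \emph{good} if $\max(2,L/2)\leq T\leq2L+2$. A good pair satisfies
\begin{equation}\label{good}
T\geq2,\qquad T/L\asymp\vartheta,\qquad Tq(1-q)\geq\frac T{2L}\min(\lambda',\lambda'')\geq c .
\end{equation}
A pair is good with probability at least $c\min(1,L^2)\geq c'\vartheta^{-2}$. For $L\geq8$ this follows from Chebyshev's inequality, and for $L<8$ from the binomial probability of the single value $\max(2,\lceil L/2\rceil)$. Also $\PP(T\geq2)\leq\min(1,L^2)\leq C\vartheta^{-2}$.

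The number $\nu$ of good pairs is the number of pairs with $T\geq\max(2,L/2)$ minus the number with $T>2L+2$. Multinomial counts are negatively associated \cite{jp}, so each of these two numbers has variance at most its mean. Thus $\Var\nu\leq Cm/\vartheta^2$, while $\E\nu\geq cm/\vartheta^2$. By Chebyshev's inequality, $\Omega=\{\nu\geq\E\nu/2\}$ satisfies $\PP(\Omega^c)\leq C\vartheta^2/m$.

Let $\mathcal G$ be generated by the pair totals and by the counts in all cells that do not belong to a good pair. By \eqref{partition}, given $\mathcal G$ the sum in the lemma is a constant plus $\nu$ independent terms $(T/L)Y^2$, where each $Y$ is a standardised $\operatorname{Bin}(T,q)$ variable. By \eqref{good},
\[
\Var Y^2=2-2/T+(\E Y^3)^2\geq1,\qquad\E Y^6\leq C.
\]
The conditional variance is therefore at least $c\nu\vartheta^2$, which is at least $c'm$ on $\Omega$.

Finally, for independent centred $X_i$, the Wasserstein distance between $\sum_iX_i$ and the centred normal law of the same variance is at most $C\sum_i\E|X_i|^3/\sum_i\E X_i^2$ (see \cite[Chapter 4]{cgs}). Here this ratio is at most $C\vartheta$. \hfill$\square$

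\end{document}
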